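# The Signal-to-Noise Ratio of Importance-Weighted Gradients Is Set by an Effective Number of Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Rainforth et al. (2018) showed that, as the number of particles $K$ tends to infinity in a fixed model, the signal-to-noise ratio (SNR) of importance-weighted auto-encoder gradients scales as $\sqrt K$ for the generative network and as $1/\sqrt K$ for the inference network. We prove a finite-sample version of their theorem. It gives upper and lower bounds with explicit universal constants and assumes no moments of the importance weights. Its errors are governed by an effective number of particles, $K_{\rm eff}$, and have optimal order. For factorized models in dimension $D\to\infty$, we then determine the SNR, with its leading constant, at every growth rate of $K$. There are three regimes, and the classical formula describes only the last. As $(\log K)/D$ increases, the expected inference gradient descends a Rényi divergence whose order moves continuously from $0$ to $2$.

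## 1 Introduction

The importance-weighted auto-encoder (IWAE) of Burda et al. (2016) tightens the evidence lower bound by averaging $K$ importance weights inside the logarithm. Rainforth et al. (2018) found that this has a cost. With $M$ independent repeats, the SNR of the gradient estimator has order $\sqrt{MK}$ for the generative network but only $\sqrt{M/K}$ for the inference network.

Their theorem is asymptotic in $K$, and its error terms depend on moments of the weights. These moments can be infinite, and they typically grow exponentially with the latent dimension. The theorem therefore does not give the SNR at a particular $K$, or say when its own rates begin to hold. Its authors report an experiment with a poorly matched proposal in which the inference SNR falls much more slowly than $1/\sqrt K$.

In this work we address both questions. We replace the random normalizing sum in the estimator by the solution of a scalar equation. This gives formulas for the mean and variance that involve only one particle, and we bound their errors with constants that are the same for all models. The theorem of Rainforth et al. follows, with its error terms, from three moments of the weights instead of four.

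We then evaluate these formulas in high dimension. Below a first exponential threshold in $K$, the SNR stays bounded for both networks. Between this threshold and a second one, $K_{\rm eff}$ grows with a continuously varying exponent. The classical formula is correct above the second threshold. Below it, that formula overstates the inference SNR by a factor exponential in the dimension.

## 2 Background and Notation

Fix a data point $x$, a model $p_\theta(x,z)$ and a reparameterized proposal $q_\phi(z|x)$. For $z\sim q_\phi$, let $w=p_\theta(x,z)/q_\phi(z|x)$, so that $\mathbb E w=Z:=p_\theta(x)$. Let $\psi$ be one coordinate of $(\theta,\phi)$, and let $g=\partial_\psi\log w$, with the derivative taken through the reparameterization. Given i.i.d. copies $(w_k,g_k)$, the IWAE gradient estimator is

$$\Delta=\partial_\psi\log\frac1K\sum_{k=1}^K w_k=\sum_{k=1}^K\bar w_kg_k,\qquad \bar w_k=\frac{w_k}{\sum_\ell w_\ell}. \tag{1}$$

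The average of $M$ independent copies has $\mathrm{SNR}_{M,K}=\sqrt M\,|\mathbb E\Delta|/\sigma[\Delta]$, where $\sigma$ denotes standard deviation.

We assume throughout that $w>0$ almost surely and $0<\operatorname{Var}g<\infty$. When $wg$ is integrable we write $\gamma=\mathbb E[wg]/Z$. Under the usual exchange of derivative and expectation, $\gamma=\partial_\psi\log Z$, which vanishes for inference parameters.

Theorem 1 of Rainforth et al. (2018) assumes four moments of $w$ and $\partial_\psi w$. With $\tilde w=w/Z$, it is obtained from the expansions

$$\mathbb E\Delta=\gamma-\frac{\mathbb E[\tilde w^2(g-\gamma)]}{K}+O(K^{-2}),\qquad 
\operatorname{Var}\Delta=\frac{\mathbb E[\tilde w^2(g-\gamma)^2]}{K}+O(K^{-2}). \tag{2}$$

The closest later work is that of Daudel and Roueff (2024). They prove (2) with $o(1/K)$ errors under second moments and a negative moment of $w$. They also treat tempered weights and the doubly reparameterized estimator of Tucker et al. (2019). Related fixed-model limits appear in Deligiannidis et al. (2024), Daudel et al. (2026) and Andrade (2026). Daudel et al. (2023) and Daudel and Roueff (2024) also study joint limits in which $K$ grows while the proposal deteriorates. To our knowledge, these concern exactly or approximately Gaussian log-weights, with $\log K$ negligible compared with their variance.

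The finite-sample moment bounds we know of are one-sided. The ratio inequality of Hartley and Ross (1954) gives $\mathrm{SNR}_{M,K}\le\sqrt{M\operatorname{Var}(\tilde w)/K}$ when $\gamma=0$. Agapiou et al. (2017) bound bias and mean squared error from above using moments of the weights. For absolute error, Chatterjee and Diaconis (2018) locate the required sample size near the exponential of a Kullback–Leibler (KL) divergence.

We borrow three ideas. The first is the standard Laplace representation of self-normalized sums (e.g. Fuchs et al., 2001). The second is the use of a self-consistent scalar in place of a random normalizer, as in deterministic equivalents for random matrices (e.g. Cheng and Montanari, 2024). The third is the random energy model. Its freezing transition, and the value $1-a$ below for its mean sum of squared weights, are classical (Derrida, 1981; Ruelle, 1987). Related transitions for sums of weights and their logarithms are studied by Ben Arous et al. (2005) and Palassini and Ritort (2011).

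## 3 Assessing the Signal-to-Noise Ratio at Finite $K$

Let $K\ge2$. The function $s\mapsto K\,\mathbb E[w/(s+w)]$ decreases continuously from $K$ to $0$ on $(0,\infty)$. There is therefore a unique $s>0$ such that

$$\eta:=\frac{w}{s+w}\qquad\text{satisfies}\qquad K\,\mathbb E\eta=1. \tag{3}$$

We use $\eta$ in place of a normalized weight and define

$$K_{\rm eff}=\frac1{K\,\mathbb E\eta^2},\qquad m=K\,\mathbb E[\eta g],\qquad v=K\,\mathbb E[\eta^2(g-m)^2]. \tag{4}$$

These are finite because $0<\eta<1$. Appendix B shows that $K/\mathbb E\tilde w^2\le K_{\rm eff}\le K$. Batches of unusually small total weight contribute a remainder

$$R=\mathbb E\Big[(\Delta-m)^2\,\mathbf 1\Big\{\sum\nolimits_kw_k<s/2\Big\}\Big].$$

**Theorem 1.** *For every model and every $K$ with $K_{\rm eff}\ge24$,*

$$\Big(1-\frac{18}{K_{\rm eff}}\Big)v\le\operatorname{Var}\Delta\le\Big(1+\frac{75}{K_{\rm eff}}\Big)v+R,\qquad 
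|\mathbb E\Delta-m|\le\frac{100\,\sigma[\Delta]}{K_{\rm eff}^{3/2}}. \tag{5}$$

*Consequently, for either network and every $M$,*

$$\frac{|m|}{\sqrt{(1+75/K_{\rm eff})v+R}}-\frac{100}{K_{\rm eff}^{3/2}}
\;\le\;\frac{\mathrm{SNR}_{M,K}}{\sqrt M}\;\le\;
\frac{|m|}{\sqrt{(1-18/K_{\rm eff})v}}+\frac{100}{K_{\rm eff}^{3/2}}. \tag{6}$$

*The remainder satisfies*

$$R\le\min\Big\{2Ke^{-K_{\rm eff}/8}\,\mathbb E(g-m)^2,\;\;e^{-K_{\rm eff}/16}\sqrt{\mathbb E(\Delta-m)^4}\Big\}. \tag{7}$$

The proof is in Appendix A, and the intuition is as follows. A Taylor expansion replaces $\bar w_k$ by $w_k/(KZ)$. This can be arbitrarily large although $\bar w_k\le1$, so moment assumptions are needed. We instead keep $w_k$ in its own denominator and replace only the sum of the other weights. That sum is usually close to $s$, even when its variance is infinite, and its rare large values do little harm in a denominator.

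The proof uses only that the pairs $(w_k,g_k)$ are i.i.d. The theorem thus also applies to tempered weights and to general self-normalized importance sampling.

### 3.1 Recovering the Large-$K$ Rates

**Corollary 1.** *In any fixed model, $K_{\rm eff}\to\infty$ as $K\to\infty$, and*

$$\mathrm{SNR}_{M,K}=\sqrt M\left(\frac{|m|}{\sqrt v}\big(1+O(K_{\rm eff}^{-1})\big)+O(K_{\rm eff}^{-3/2})\right).$$

*If $w$ and $\partial_\psi w=wg$ have finite moments of order $2+\epsilon$, where $0<\epsilon\le1$, then (2) holds with errors $O(K^{-1-\epsilon})$. With second moments it holds with errors $o(1/K)$.*

The first statement holds even when the coefficients in (2) are undefined. The case $\epsilon=1$ recovers the theorem of Rainforth et al. The second-moment statement is the expansion of Daudel and Roueff, with $\operatorname{Var}g<\infty$ in place of their negative moment.

Appendix B proves the corollary. It also shows that the orders $K_{\rm eff}^{-1}$ and $K_{\rm eff}^{-3/2}$ in (5) cannot be improved and that $R$ cannot be omitted.

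### 3.2 Multiple Data Points

For a fixed mini-batch of $N$ data points with independent particles, means and variances add. Summing (5) and applying Cauchy–Schwarz gives (6) with $m$, $v$ and $R$ replaced by their sums over the batch. Here $K_{\rm eff}$ is replaced by its minimum over the batch, and the additive error is multiplied by $\sqrt N$.

## 4 High-Dimensional Models

We now let the dimension grow with $K$. Suppose that the posterior and proposal factorize over $D+1$ blocks, and that $\psi$ affects only the first. Then

$$w/Z=\omega\,\omega_1\cdots\omega_D,$$

where each factor is positive with mean one. We make three assumptions.

- The $\omega_i$ are i.i.d. and independent of $(\omega,g)$, and these laws do not depend on $D$.
- The variable $\log\omega_1$ is not supported on any set $c+h\mathbb Z$, and $\Lambda(\alpha)=\log\mathbb E\omega_1^\alpha$ is finite on a neighborhood of $[0,2]$.
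- $\mathbb E[(1+g^4)(1+\omega^2)]<\infty$.

The function $\Lambda$ is strictly convex, with $\Lambda(0)=\Lambda(1)=0$. Put $r_1=\Lambda'(1)$, the KL divergence per block from posterior to proposal, and put $r_2=\Lambda'(2)$. For $r\in[0,\infty]$ define $a=a(r)\in[0,2]$ by

$$a\Lambda'(a)-\Lambda(a)=r\ \ (r\le r_1),\qquad \Lambda'(a)=r\ \ (r_1\le r\le r_2),\qquad a=2\ \ (r\ge r_2).$$

This function is continuous and nondecreasing, with $a(0)=0$ and $a(r_1)=1$. Write $\mathbb E_a[\,\cdot\,]=\mathbb E[\omega^a\,\cdot\,]/\mathbb E\omega^a$ and

$$\beta(a)=\frac{\mathbb E_ag-\gamma}{1-a},\qquad \tau(a)^2=\mathbb E_a\big[(g-\mathbb E_{\min(a,1)}g)^2\big]>0,$$

with the limiting value $\beta(1)=-\mathbb E_1[(g-\gamma)\log\omega]$.

**Theorem 2.** *Let $D\to\infty$, and let $K=K_D\ge2$ be any sequence with $(\log K)/D\to r\in[0,\infty]$. Then*

$$\mathbb E\Delta=\gamma+\frac{\beta(a)+o(1)}{K_{\rm eff}},\qquad \operatorname{Var}\Delta=\frac{\tau(a)^2+o(1)}{K_{\rm eff}}, \tag{8}$$

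*and the same expansions hold for $m$ and $v$. Hence*

$$\mathrm{SNR}_{M,K}=\sqrt M\;\frac{\big|\gamma\sqrt{K_{\rm eff}}+(\beta(a)+o(1))/\sqrt{K_{\rm eff}}\big|}{\tau(a)+o(1)}. \tag{9}$$

*Moreover, $K_{\rm eff}\to\infty$ exactly when $r\ge r_1$, and*

$$\frac1{K_{\rm eff}}\sim
\begin{cases}
1-a, & r<r_1,\\[4pt]
\dfrac{\Gamma(a)\Gamma(2-a)\,\mathbb E\omega^a}{\sqrt{2\pi D\Lambda''(a)}}\;\min\limits_{1\le\alpha\le2}K^{1-\alpha}e^{D\Lambda(\alpha)}, & r_1<r<r_2,\\[10pt]
\mathbb E[\omega^2]\,e^{D\Lambda(2)}/K, & r>r_2.
\end{cases} \tag{10}$$

The proof is in Appendix C. Equations (8) and (9) include the two critical values of $r$. For $r<r_1$, the theorem shows that $m$ and $v$ remain asymptotically exact in these models although $K_{\rm eff}$ is bounded.

For $r>r_2$, (8) agrees to leading order with (2). For $r<r_2$, strict convexity shows that $\mathbb E\tilde w^2/K$ exceeds $1/K_{\rm eff}$ by a factor exponential in $D$. The leading terms of (2) then overstate the inference SNR exponentially whenever $\beta(2)\ne0$. On the exponential scale, the classical formula therefore begins to hold at $K=e^{D\Lambda'(2)}$. This is exponentially larger than the familiar sample size $\mathbb E\tilde w^2\asymp e^{D\Lambda(2)}$.

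### 4.1 Asymptotic Direction

Consider the scaled Rényi divergence

$$\mathcal D_a=\frac1{a(a-1)}\log\int p_\theta(z|x)^a\,q_\phi(z|x)^{1-a}\,dz,$$

extended by continuity to $\mathcal D_0=\mathrm{KL}(q_\phi\|p_\theta(\cdot|x))$ and $\mathcal D_1=\mathrm{KL}(p_\theta(\cdot|x)\|q_\phi)$. When differentiation under the expectation is permitted, $\partial_\psi\log\mathbb E\tilde w^a=a(\mathbb E_ag-\gamma)$. Thus $\beta(a)=-\partial_\psi\mathcal D_a$, with $a$ held fixed. For inference parameters, (8) becomes

$$K_{\rm eff}\,\mathbb E\Delta\longrightarrow-\partial_\psi\mathcal D_a.$$

At $a=0$ this is the direction of the ordinary evidence lower bound. At $a=2$ it is the weight-variance-reducing direction found by Rainforth et al. Every intermediate order is attained by some growth rate of $K$.

### 4.2 A Gaussian Example

Rainforth et al. experiment with $z\sim\mathcal N(\mu,I)$, $x|z\sim\mathcal N(z,I)$ and $q_\phi=\mathcal N(Ax+b,\kappa I)$. The posterior covariance is $I/2$. Suppose that the proposal mean exceeds the posterior mean by $\delta_0\ne0$ in the first coordinate and by $\delta\ne0$ in each of the other $D$. Our assumptions hold for $\kappa>1/4$, which includes their choices $2/3$ and $1$.

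Put $\lambda_a=1+a(2\kappa-1)$. Completing the square gives

$$\Lambda(a)=\frac a2\log(2\kappa)-\frac12\log\lambda_a+\frac{a(a-1)\delta^2}{\lambda_a}.$$

Let $\psi$ be the first coordinate of $b$. Under $\mathbb E_a$, the variable $g$ is Gaussian with mean $-2(1-a)\delta_0/\lambda_a$ and variance $4\kappa/\lambda_a$. Therefore

$$\mathrm{SNR}_{M,K}\sim\sqrt{\frac M{K_{\rm eff}}}\;\frac{|\delta_0|}{\sqrt{\kappa\lambda_a+\max(a-1,0)^2\delta_0^2}}.$$

For $r<r_1$ this depends on $K$ only through $(\log K)/D$, which is consistent with the slow decay in their high-variance experiment. When $\kappa=1/2$, the regimes take the following form in terms of $\ell=r/\delta^2$.

| Range | Order $a$ | $K_{\rm eff}$ |
|---|---|---|
| $0\le\ell<1$ | $\sqrt\ell$ | $(1+o(1))/(1-\sqrt\ell)$ |
| $1<\ell<3$ | $(1+\ell)/2$ | $\exp\{D\delta^2(\ell-1)^2/4+o(D)\}$ |
| $\ell>3$ | $2$ | $(1+o(1))\,Ke^{-2(D\delta^2+\delta_0^2)}$ |

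## 5 Conclusions

We have turned the large-$K$ analysis of IWAE gradients into two-sided finite-sample bounds with universal constants. In high-dimensional factorized models, the classical expressions remain valid at every growth rate of $K$ after two changes. The number of particles is replaced by $K_{\rm eff}$, and the order-two tilt of the proposal is replaced by a tilt of order $a$.

For general models with $K_{\rm eff}<24$ we make no claim, and the constants in Theorem 1 have not been optimized. Doubly reparameterized and score-function estimators are not of the form (1) and would need a separate analysis.

## Appendix A: Proof of the Finite-Sample Bounds

Write $\rho=1/K_{\rm eff}$, $u=w/s$, $U=\sum_ku_k$ and $L(t)=\mathbb Ee^{-tu}$. Then $\eta=u/(1+u)$, and $\rho\ge1/K$ by Jensen's inequality. We begin with two lemmas.

**Lemma 1.** *For a constant $c$, let $f=g-c$, $A(t)=\mathbb E[ufe^{-tu}]$ and $B(t)=\mathbb E[u^2f^2e^{-tu}]$. For every interval $I\subset(0,\infty)$,*

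$$\mathbb E\Big[(\Delta-c)\int_IUe^{-tU}dt\Big]=\int_IKA\,L^{K-1}\,dt,$$

$$\mathbb E\Big[(\Delta-c)^2\int_ItU^2e^{-tU}dt\Big]=\int_It\big\{KB\,L^{K-1}+K(K-1)A^2L^{K-2}\big\}\,dt.$$

*Proof.* Substitute $U(\Delta-c)=\sum_ku_kf_k$, expand, and use independence. Fubini's theorem applies because $|\Delta-c|\le\sum_k|f_k|$ and both $Ue^{-tU}$ and $tU^2e^{-tU}$ are probability densities in $t$. ∎

**Lemma 2.** *Let $\rho\le1/24$, $T=1/(2\rho)$ and $G(t)=L(t)^{K-1}\mathbf 1\{t\le T\}$. For $t\ge0$ and $j\in\{0,1,2\}$,*

$$L(t)^{K-j}\le\exp(-t+j\rho t+\rho t^2/2), \tag{11}$$

*and the right side is at most $e^{-2t/3}$ when $t\le T$. For all $t\ge0$,*

$$-\rho\big(1+(t+\rho)^2\big)e^{-t}\le G(t)-e^{-t}\le\rho\,(t+t^2/2)\,e^{-2t/3}. \tag{12}$$

*In particular, $|G(t)-e^{-t}|\le4\rho e^{-t/3}$.*

*Proof.* We first show that

$$1-t\eta-\eta^2\le e^{-tu}\le1-t\eta+t^2\eta^2/2. \tag{13}$$

The upper bound follows from $u\ge\eta$. For the lower bound, take the tangent to $e^{-y}$ at $y_0=-\log(1-\eta)\ge\eta$. It gives $e^{-tu}\ge(1-\eta)(1+\eta-tu)=1-\eta^2-t\eta$.

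Taking expectations in (13) yields

$$1-\frac{t+\rho}K\le L(t)\le\exp\Big(-\frac{t-\rho t^2/2}K\Big).$$

Since $1/K\le\rho$, this proves (11). For $t\le T$ we have $j\rho+\rho t/2\le1/12+1/4=1/3$. The upper bound in (12) now follows from $e^y-1\le ye^y$ when $t\le T$, and it is trivial when $t>T$.

For the lower bound, let $t\le T$ and $y=t+\rho\le K$. Then

$$L^{K-1}\ge(1-y/K)^K\ge e^{-y}(1-y^2/K)\ge e^{-t}(1-\rho-\rho y^2).$$

For $t>T$ the lower bound holds because $\rho(1+t^2)\ge2\rho t>1$.

The last claim follows from the inequalities $(t+t^2/2)e^{-t/3}\le3/e+18/e^2<4$ and $(1+(t+\rho)^2)e^{-2t/3}\le1+9e^{-2+2\rho/3}<4$. ∎

**Proof of Theorem 1.** Apply Lemma 1 with $c=m$ and $I=(0,T]$. By (3) and (4), $\mathbb E[\eta f]=0$. The quantity $Q=\mathbb E(\Delta-m)^2$ is the sum of three nonnegative terms:

$$Q_1=K\int_0^\infty tBG\,dt,\qquad Q_2=K(K-1)\int_0^TtA^2L^{K-2}dt,$$

$$Q_3=\mathbb E\big[(\Delta-m)^2(1+TU)e^{-TU}\big].$$

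For integers $j\ge1$ and $0<\lambda\le1$, we will use

$$\int_0^\infty t^ju^2e^{-t(u+\lambda)}dt=\frac{j!\,u^2}{(u+\lambda)^{j+1}}\le\frac{j!\,\eta^2}{\lambda^{j+1}}. \tag{14}$$

*The term $Q_1$.* Replacing $G$ by $e^{-t}$ gives exactly $v$. By (12) and (14),

$$-(7+4\rho+\rho^2)\rho v\le Q_1-v\le\big(2(3/2)^3+3(3/2)^4\big)\rho v.$$

Hence $(1-8\rho)v\le Q_1\le(1+22\rho)v$.

*The term $Q_2$.* Since $u=\eta(1+u)$ and $\mathbb E[\eta f]=0$, we have $A(t)=\mathbb E[\eta f\zeta_t]$, where

$$\zeta_t=ue^{-tu}-(1-e^{-tu}),\qquad |\zeta_t|\le\max\{ue^{-tu},(1+t)\eta\}. \tag{15}$$

The bound on $\zeta_t$ uses (13). Cauchy–Schwarz gives $K^2A(t)^2\le vK\,\mathbb E\zeta_t^2$. Also,

$$\int_0^\infty te^{-2t/3}\zeta_t^2\,dt\le\big(2(3/2)^2+4(3/2)^3+6(3/2)^4\big)\eta^2\le49\eta^2.$$

Lemma 2 therefore gives $Q_2\le49\rho v$.

*The term $Q_3$.* From $u=\eta+u\eta$ we obtain

$$\Delta-m=\frac1U\sum_k\eta_kf_k+\sum_k\bar w_k\,\eta_kf_k.$$

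The sum $\sum_k\eta_kf_k$ has second moment $v$. The last sum is a convex combination, so its square is at most $\sum_k\eta_k^2f_k^2$, which has mean $v$. Hence $\mathbb E[(\Delta-m)^2\mathbf 1\{U\ge1/2\}]\le9v$. With $y=T/2=1/(4\rho)\ge6$,

$$Q_3\le R+9v(1+y)e^{-y}=R+36\rho v\,y(1+y)e^{-y}\le R+4\rho v.$$

Together, the three estimates show that

$$(1-8\rho)v\le Q\le(1+75\rho)v+R. \tag{16}$$

*The mean.* Since $\int_0^\infty A(t)e^{-t}dt=\mathbb E[\eta f]=0$, Lemma 1 gives

$$\mathbb E\Delta-m=K\int_0^\infty A(t)\big(G(t)-e^{-t}\big)dt+\mathbb E[(\Delta-m)e^{-TU}].$$

By (15), $\int_0^\infty|\zeta_t|e^{-t/3}dt\le15\eta$. The first term is therefore at most $60\rho K\,\mathbb E[\eta^2|f|]\le60\rho^{3/2}\sqrt v$ in absolute value. By Cauchy–Schwarz and (11), the second is at most

$$\sqrt Q\,L(1/\rho)^{K/2}\le\sqrt Q\,e^{-1/(4\rho)}\le0.3\,\rho^{3/2}\sqrt Q.$$

Now (16) gives $v\le3Q/2$, so $|\mathbb E\Delta-m|\le74\rho^{3/2}\sqrt Q$. It follows that

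$$Q\ge\operatorname{Var}\Delta\ge(1-74^2\rho^3)Q\ge(1-10\rho)Q.$$

With (16), this proves the variance bounds in (5). It also gives $Q\le\frac{12}7\operatorname{Var}\Delta$. The bound on the mean follows since $74\sqrt{12/7}<100$, and (6) is then immediate.

*The remainder.* Markov's inequality and (11) at $t=T$ give

$$\mathbb P(U<1/2)\le e^{-1/(8\rho)},\qquad \mathbb P(u_2+\dots+u_K<1/2)\le2e^{-1/(8\rho)}.$$

The first inequality and Cauchy–Schwarz give the second bound in (7). Since $(\Delta-m)^2\le\sum_kf_k^2$, independence gives

$$R\le K\,\mathbb E[f^2]\;\mathbb P(w_2+\dots+w_K<s/2), \tag{17}$$

which yields the first bound. ∎

## Appendix B: Large-$K$ Rates and Sharpness

Rescaling $w$ changes none of $\Delta$, $\eta$ and $R$, so from now on we take $Z=1$. Put $\bar\eta=\mathbb E[w\eta]$. The identity $s\eta=w(1-\eta)$ gives

$$s=K(1-\bar\eta)\le K,\qquad \rho=\frac Ks\,\mathbb E[w\eta(1-\eta)]\le\bar\eta.$$

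The last step is Jensen's inequality under the law tilted by $w$. When $\mathbb Ew^2<\infty$, Jensen's inequality under the same law gives $\bar\eta\le\mathbb Ew^2/(s+\mathbb Ew^2)$. This rearranges to $\bar\eta\le\mathbb Ew^2/K$, so $K_{\rm eff}\ge K/\mathbb Ew^2$.

**Proof of Corollary 1.** By (3), $s\to\infty$. Dominated convergence gives $\bar\eta\to0$, so $s\sim K$ and $\rho\to0$.

We have $|m|\le K\,\mathbb E|g|$. The probability in (17) is at most $\mathbb P(w_2+\dots+w_K<K/2)$, which is exponentially small in $K$ by the lower-tail Chernoff bound. On the other hand, for $s\ge1$,

$$v\ge\frac K{s^2}\min_c\mathbb E\Big[\frac{w^2(g-c)^2}{(1+w)^2}\Big].$$

The minimum is positive because $g$ is not constant. Thus $R=O(\rho v)$, and (6) gives the first claim.

For the remaining claims, put $X=w(g-\gamma)$, so that $\mathbb EX=0$. The identity $s\eta=w(1-\eta)$ gives

$$m-\gamma=-\frac K{s^2}\mathbb E[Xw(1-\eta)],\qquad 
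v=\frac K{s^2}\mathbb E\big[(X-(m-\gamma)w)^2(1-\eta)^2\big].$$

With second moments, $s=K+O(1)$, and $\rho$, $m-\gamma$ and $v$ are all $O(1/K)$. By (5), both $\mathbb E\Delta-m$ and $\operatorname{Var}\Delta-v$ are then $O(K^{-2})$.

It remains to bound $\mathbb E[(|X|w+X^2)\eta]$. This is $o(1)$ by dominated convergence. With moments of order $2+\epsilon$, it is $O(K^{-\epsilon})$ by $\eta\le(w/s)^\epsilon$ and Hölder's inequality. ∎

**The error orders are optimal.** Let $w$ be standard exponential. The normalized weights are then uniform on the simplex and independent of $\sum_kw_k$, so $\mathbb E\sum_k\bar w_k^2=2/(K+1)$. Expanding (3) in powers of $1/s$ gives

$$K-s=2-\frac2K+\frac4{K^2}+O(K^{-3}),\qquad \rho=\frac2K-\frac4{K^2}+O(K^{-3}).$$

If $g$ is an independent standard Gaussian, then $v=\rho$ and $\operatorname{Var}\Delta=2/(K+1)$. Hence $\operatorname{Var}\Delta/v-1\sim\rho/2$.

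If instead $g=w$, then $m=K-s$ and $\mathbb E\Delta=2K/(K+1)$. Hence $|\mathbb E\Delta-m|\sim2/K^2\asymp\rho^{3/2}\sigma[\Delta]$.

**The remainder is needed.** Fix $K\ge50$. Let $w$ be uniform on two values with ratio $\epsilon$, and let $g$ be the indicator of the smaller value. As $\epsilon\to0$, we have $K_{\rm eff}\to K/2$ and $v\to0$, whereas $\operatorname{Var}\Delta\to2^{-K}(1-2^{-K})$.

## Appendix C: Proof of the High-Dimensional Limits

Write $\Pi=\omega_1\cdots\omega_D$. We need a standard form of the local large-deviation theorem (Bahadur and Rao, 1960; Stone, 1967), whose derivation we include.

**Lemma 3.** *Suppose that $(\log t_D)/D\to\Lambda'(a)$ for some $a\in[0,2]$. For large $D$, define $\alpha_D$ by $D\Lambda'(\alpha_D)=\log t_D$, and put*

$$c_D=\frac{e^{D\Lambda(\alpha_D)}\,t_D^{-\alpha_D}}{\sqrt{2\pi D\Lambda''(a)}}.$$

*If $F$ is continuous on $(0,\infty)$ and $|F(u)|\le Cu^a\min(u,1/u)^\epsilon$ for some $C,\epsilon>0$, then*

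$$\frac{\mathbb EF(\Pi/t_D)}{c_D}\to\int_0^\infty F(u)u^{-a-1}du.$$

*If instead $F$ is continuous and nonnegative and the integral is infinite, the ratio tends to infinity.*

*Proof.* Tilt each block by $\omega_i^{\alpha_D}$. Then $Y=\log(\Pi/t_D)$ is a sum of $D$ centered i.i.d. variables. Let $\nu_D$ be $\sqrt{2\pi D\Lambda''(a)}$ times its tilted law. The ratio in question equals $\int F(e^y)e^{-\alpha_Dy}\nu_D(dy)$.

Since $\alpha_D\to a$, the summands have variance tending to $\Lambda''(a)>0$ and bounded third absolute moments. The Berry–Esseen theorem therefore bounds $\nu_D([y,y+1])$ uniformly in $D$ and $y$.

Let $\varphi_D$ be the characteristic function of one summand. Then $\varphi_D(\xi/\sqrt D)^D\to e^{-\Lambda''(a)\xi^2/2}$. On each compact set of $\xi$, we have $|\varphi_D(\xi)|\le e^{-c\xi^2}$ for some $c>0$ and all large $D$. Near zero this follows from Taylor's theorem. Elsewhere it follows from the non-lattice assumption and joint continuity in the tilt and in $\xi$.

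Fourier inversion and dominated convergence now give $\int\chi\,d\nu_D\to\int\chi\,dy$ for every continuous integrable $\chi$ with compactly supported Fourier transform. Convergence for these test functions implies vague convergence to Lebesgue measure (Breiman, 1968, Chapter 10).

Finally, $F(e^y)e^{-\alpha_Dy}$ converges locally uniformly and is eventually bounded by $Ce^{-\epsilon|y|/2}$. Together with the uniform bound on $\nu_D$, this proves the first claim. The second follows by applying the first to compactly supported minorants of $F$. ∎

**Proof of Theorem 2.** Let $S$ be distributed as $w_2+\dots+w_K$, independently of $\Pi$. For $y>0$ and $j\ge1$, set

$$h_j(y)=K\,\mathbb E\Big(\frac{y\Pi}{s+y\Pi}\Big)^j,\qquad H_j(y)=K\,\mathbb E\Big(\frac{y\Pi}{S+y\Pi}\Big)^j.$$

Conditioning on the first block gives, for functions $\varphi$ of $g$,

$$K\,\mathbb E[\eta^j\varphi(g)]=\mathbb E[\varphi(g)h_j(\omega)],\qquad 
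\mathbb E\sum_k\bar w_k^j\varphi(g_k)=\mathbb E[\varphi(g)H_j(\omega)].$$

Directly from the definitions,

$$\min(1,y)^j\le\frac{h_j(y)}{h_j(1)}\le\max(1,y)^j,\qquad yh_j'=j(h_j-h_{j+1}),\qquad \mathbb Eh_1(\omega)=1, \tag{18}$$

and the same relations hold for $H_j$. Thus $h_1(1)$ and $H_1(1)$ lie between $1/2$ and $1/\mathbb E\min(1,\omega)$. Jensen's inequality then gives

$$\mathbb E\Delta^4\le\mathbb E[g^4H_1(\omega)]=O(1). \tag{19}$$

The bounds in (18), with our moment assumption, justify each use of dominated convergence over $(\omega,g)$ below.

*Step 1: locating $s$.* Suppose that $0<r\le r_1$. The function $J(\alpha)=\alpha\Lambda'(\alpha)-\Lambda(\alpha)$ increases strictly from $0$ to $r_1$ on $[0,1]$. For $0<\alpha<1$, Lemma 3 gives

$$K\,\mathbb E\frac{\Pi}{e^{D\Lambda'(\alpha)}+\Pi}=e^{D(r-J(\alpha))+o(D)}.$$

Compare this with $h_1(1)\asymp1$. By monotonicity, eventually $s>e^{D\Lambda'(\alpha)}$ if $J(\alpha)<r$, and $s<e^{D\Lambda'(\alpha)}$ if $J(\alpha)>r$. Using also $s\le K$ when $r=r_1$, we obtain $(\log s)/D\to\Lambda'(a)$.

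Suppose next that $r>r_1$. Under the law tilted by $w$, we have $(\log w)/D\to r_1$ in probability, so $w/K\to0$. Hence $K\,\mathbb E[w/(cK+w)]\to1/c$ for every $c>0$, and (3) forces $s\sim K$.

Lemma 3 therefore applies with $t_D=s$ whenever $0<r\le r_2$. In that range, $c_D$ will refer to this choice.

*Step 2: a ratio limit.* We claim that, for every $y>0$,

$$h_2(y)/h_2(1)\to y^a. \tag{20}$$

If $0<r<r_2$, Lemma 3 gives

$$h_2(y)\sim Kc_D\,\Gamma(a)\Gamma(2-a)\,y^a. \tag{21}$$

If $r=r_2$, it gives $h_3(y)=O(Kc_D)$ and $h_2(y)/(Kc_D)\to\infty$. Thus $yh_2'/h_2=2(1-h_3/h_2)\to2$ boundedly, and integration proves (20).

If $r>r_2$, then $\Pi/s\to0$ in probability under the law tilted by $\Pi^2$. Therefore

$$h_2(y)=\frac{Ky^2}{s^2}\,\mathbb E\frac{\Pi^2}{(1+y\Pi/s)^2}\sim\frac{y^2e^{D\Lambda(2)}}K. \tag{22}$$

It remains to treat $r=0$. Put $\xi_t=\Pi/(t+\Pi)$. We show that there are $\epsilon_D\to0$ with

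$$K\,\mathbb E[\xi_t(1-\xi_t)]\le\epsilon_D(1+K\,\mathbb E\xi_t)\qquad\text{for all }t>0. \tag{23}$$

By passing to subsequences, it suffices to consider sequences $t=t_D$ for which $(\log t)/D$ has a limit in $[-\infty,\infty]$.

- If the limit is below $\Lambda'(0)$, then $\xi_t\to1$ in probability.
- If it equals $\Lambda'(0)$, the two parts of Lemma 3 with $a=0$ give $\mathbb E[\xi_t(1-\xi_t)]=o(\mathbb E\xi_t)$.
- If it exceeds $\Lambda'(0)$, then $K\,\mathbb E\xi_t\le Kt^{-\alpha}e^{D\Lambda(\alpha)}\to0$ for a sufficiently small fixed $\alpha>0$.

This proves (23). Taking $t=s/y$ gives $0\le yh_1'(y)\le\epsilon_D(1+h_1(y))$. Taking $t=S/y$ and averaging gives the same bound for $H_1$. Hence $h_1(y)-h_1(1)\to0$ and $H_1(y)-H_1(1)\to0$. By (18), we conclude that

$$h_1(y),\ h_2(y),\ H_1(y),\ H_2(y)\to1\qquad(r=0). \tag{24}$$

This completes the proof of (20).

*Step 3: evaluating $K_{\rm eff}$, $m$ and $v$.* By (20),

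$$\rho=\mathbb Eh_2(\omega)\sim h_2(1)\,\mathbb E\omega^a.$$

The last two cases of (10) now follow from (21), (22) and $s\sim K$, since $\alpha_D$ minimizes $e^{D\Lambda(\alpha)}s^{-\alpha}$.

For $0<a<1$, Lemma 3 also gives $h_1(y)\sim Kc_D\Gamma(a)\Gamma(1-a)y^a$. Since $\mathbb Eh_1(\omega)=1$,

$$Kc_D\,\Gamma(a)\Gamma(1-a)\,\mathbb E\omega^a\to1, \tag{25}$$

and (21) yields $\rho\to1-a$. For $a=0$ the same limit follows from (24).

By (18), $(h_1(y)/y)'=-h_2(y)/y^2$, so $h_1(1)=\int_1^\infty h_2(y)y^{-2}dy$. If $a\ge1$, Fatou's lemma and (20) give $h_1(1)/h_2(1)\to\infty$, and so $\rho\to0$.

The same derivative identity, with $\mathbb E[\omega(g-\gamma)]=0$, gives

$$m-\gamma=-\mathbb E\Big[\omega(g-\gamma)\int_1^\omega\frac{h_2(y)}{y^2}\,dy\Big].$$

After division by $h_2(1)$, the expression in brackets is bounded in absolute value by $|g-\gamma|(1+\omega^2)$. Therefore

$$\frac{m-\gamma}\rho\to-\frac{\mathbb E\big[\omega(g-\gamma)\int_1^\omega y^{a-2}dy\big]}{\mathbb E\omega^a}=\beta(a).$$

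Since $\rho\to\max(1-a,0)$, we have $m\to\mathbb E_{\min(a,1)}g$. Consequently,

$$v/\rho=\mathbb E[(g-m)^2h_2(\omega)]/\rho\to\tau(a)^2.$$

*Step 4: the moments of $\Delta$ when $r\ge r_1$.* Here $\rho\to0$, so Theorem 1 applies. By (7) and (19), $R=O(e^{-1/(16\rho)})=o(\rho)$. Thus $\operatorname{Var}\Delta\sim v$ and $\mathbb E\Delta-m=O(\rho^2)$, which proves (8).

*Step 5: the moments of $\Delta$ when $r<r_1$.* Put $c=\mathbb E_ag$ and $f=g-c$. Since $\rho\to1-a$, it suffices to prove

$$\mathbb E(\Delta-c)\to0,\qquad \mathbb E(\Delta-c)^2\to(1-a)\,\mathbb E_af^2. \tag{26}$$

We have $\mathbb E(\Delta-c)=\mathbb E[fH_1(\omega)]$ and

$$\mathbb E[f^2H_2(\omega)]\le\mathbb E(\Delta-c)^2\le\mathbb E[f^2H_1(\omega)].$$

The lower bound drops the nonnegative $A^2$ term in Lemma 1 with $I=(0,\infty)$, and the upper bound is Jensen's inequality. For $r=0$, (26) now follows from (24).

Now let $0<a<1$. Suppose that $F$ is continuous with $|F(u)|\le Cu/(1+u)$, and let $j\in\{0,1,2\}$. Conditioning on $(\omega,g)$ and using Lemma 3, (18) and (25) gives

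$$K\,\mathbb E[f^jF(w/s)]\to\frac{\mathbb E_af^j}{\Gamma(a)\Gamma(1-a)}\int_0^\infty F(u)u^{-a-1}du.$$

Apply this to $1-e^{-tu}$, $ue^{-tu}$ and $u^2e^{-tu}$. With $\Psi(t)=t^a/\Gamma(1+a)$, we obtain for each $t>0$

$$K(1-L(t))\to\Psi(t),\qquad KA(t)\to0,\qquad tKB(t)\to(1-a)\,\mathbb E_a[f^2]\,\Psi'(t).$$

Since $K\to\infty$, it follows that $L^K$, $L^{K-1}$ and $L^{K-2}$ all tend to $e^{-\Psi}$.

Take $I=[\epsilon,1/\epsilon]$ in Lemma 1. For $t\in I$, both $ue^{-tu}$ and $u^2e^{-tu}$ are at most a constant multiple of $\eta$. Hence $KA$ and $KB$ are bounded on $I$, uniformly in $D$. The two right-hand sides in Lemma 1 therefore converge to

$$0\qquad\text{and}\qquad(1-a)\,\mathbb E_a[f^2]\,\big(e^{-\Psi(\epsilon)}-e^{-\Psi(1/\epsilon)}\big).$$

It remains to remove the restriction to $I$. Its Laplace transform shows that $U$ converges in law to a variable $U_\infty$ with transform $e^{-\Psi}$, which lies in $(0,\infty)$ almost surely. For $j=1,2$, the function

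$$e_{j,\epsilon}(U)=1-\int_It^{j-1}U^je^{-tU}dt$$

is continuous, takes values in $[0,1]$, and tends to zero pointwise as $\epsilon\to0$. By Cauchy–Schwarz and (19),

$$\limsup_{D\to\infty}\mathbb E\big[|\Delta-c|^je_{j,\epsilon}(U)\big]\le C\sqrt{\mathbb E\,e_{j,\epsilon}(U_\infty)^2}.$$

The right side tends to zero as $\epsilon\to0$. This proves (26) and completes the proof. ∎
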